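# Cascade source inference by Markov chain Monte Carlo: nearly tight bounds on the number of iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The source inference algorithm of Zhai, Wu and Xu runs a Metropolis chain on the subgraphs of a cascade snapshot. The cost of one iteration depends only on the snapshot. In this paper, the number of iterations is determined for terminated cascades in the Independent Cascade model. First, we identify a parameter of the snapshot that governs this number. From the worst initial state, it gives a lower bound for every chain with the same stationary distribution whose consecutive states share a possible source. The Metropolis chain meets this bound up to a polynomial factor, even when its mixing time is exponential. Then, we construct networks with N nodes on which a cascade from a uniformly random source has polylogarithmic size and maximum likelihood is correct, both with high probability. On these networks, the algorithm is wrong with high probability for N/polylog(N) iterations. Finally, this dependence on N is shown to be optimal. On every network, N times a polynomial in the encoding size of the snapshot suffices to nearly match the success probability of maximum likelihood.

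**Keywords:** Source inference; Markov chain Monte Carlo; Lower bound; Network reliability

## Introduction

A rumor usually reaches a small part of the network that carries it. A method for tracing it back should therefore have a cost that depends on the part reached and not on the whole network.

The study of source inference began with Shah and Zaman [1] in the susceptible-infected model. For the Independent Cascade (IC) model [2], statistical guarantees are known on trees and some random graphs [3, 4]. Zhai, Wu and Xu [5] treat arbitrary weighted directed networks. They prove that finding the most likely source is #P-hard, already for terminated cascades. They then propose a Metropolis chain on those subgraphs of the snapshot in which some node reaches all others. A main advantage claimed for the method is that it scales with the snapshot. The number of iterations K, however, is left as a parameter. To our knowledge, no convergence bound for it has been given since.

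For a terminated cascade, the likelihood of a source is a directed network reliability. Gorodezky and Pak [6] introduced cluster popping for this quantity. Its expected running time has an exact formula [7] and is polynomial on bi-directed graphs [8, 9]. Chen and Liu [10] recently gave a fully polynomial randomized approximation scheme for all directed graphs, through matroid intersection and with a large exponent. Thus the remaining question concerns the simple chain, and the lower bounds below are not hardness results for the problem itself.

Mixing time does not answer this question. Feng, Fu and Guo [11] observe that two long parallel paths make single-edge dynamics mix slowly, and their example carries over to the chain of [5]. But the algorithm only records which nodes are possible sources, and slowly mixing chains can still solve inference problems [12].

In this paper, we bound K from both sides for terminated cascades. We define a parameter H of the snapshot, which measures how much a second source would raise the likelihood. Let the snapshot have n nodes and at least two possible sources. From the worst initial state, no chain with the stationary distribution of [5] whose consecutive states share a possible source can reliably find the most likely one in H/n³ iterations (Theorem 1). From every initial state, the chain of [5] finds the whole posterior in H iterations, up to a polynomial factor (Theorem 2). For cascades generated by the model, H has expectation at most the network size N (Theorem 3). Finally, there are trees on which typical snapshots have polylogarithmic size, yet N/polylog(N) iterations are necessary from the initial state used in [5] (Theorem 4). So the algorithm is provably accurate on generated terminated cascades, but its dependence on the network size cannot be removed.

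## Problem formulation

### Propagation model

A network is a directed graph G(V, E) with N nodes, no loops, and weights $w_e\in(0,1]$. Each edge e is live independently with probability $w_e$. The terminated cascade of a set of sources is the set of nodes reachable from it along live edges [2].

Fix a snapshot A that has positive probability for some single source. Let $n=|A|$, let $E_1$ be the set of edges inside A, and let $m=|E_1|$. The case n = 1 is trivial, so we assume $n\ge2$. A subgraph is a set $X\subseteq E_1$, and its probability is

$$\mu(X)=\prod_{e\in X}w_e\prod_{e\in E_1\setminus X}(1-w_e).$$

A set $S\subseteq A$ *spans* X if every node of A is reachable from S in X. This event does not depend on the edges whose heads lie in S. Let R(S) be its probability. We write $R(s)$, $R(s,u)$ and so on for small sets. Then

$$\Pr(A\mid S)=W\cdot R(S),\qquad W=\prod_{(i,j)\in E,\ i\in A,\ j\notin A}(1-w_{i,j}).\tag{1}$$

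A node that spans X by itself is a *root* of X, and C(X) is the set of roots. The *candidates* are the nodes of $\mathcal C=C(E_1)$, that is, those with $R(v)>0$. For a uniformly random source, the posterior is

$$p(v)=R(v)\Big/\sum_{u\in A}R(u).$$

### Source inference by sampling

Let $\mathcal S=\{X:\mu(X)>0,\ C(X)\neq\varnothing\}$, and let π be μ conditioned on $\mathcal S$. The *Metropolis chain* of [5] picks an edge of $E_1$ uniformly and proposes the subgraph X′ obtained by flipping it. If $X'\in\mathcal S$, it accepts with probability $\min\{1,\mu(X')/\mu(X)\}$. Otherwise it stays at X.

Given states $X_0,\dots,X_{K-1}$ of a chain on $\mathcal S$, put

$$\mathrm{count}(v)=|\{k<K: v\in C(X_k)\}|,\qquad \hat p(v)=\mathrm{count}(v)\Big/\sum_{u\in A}\mathrm{count}(u).$$

The output is a node of largest count, with ties broken uniformly at random. With the Metropolis chain and $X_0=E_1$, this is Algorithm 3 of [5] for terminated cascades, where $\tau_l=\tau_u=|A|$. We call it the *ZWX algorithm*.

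A Markov chain on $\mathcal S$ is *root-sharing* if π is stationary for it and $C(X)\cap C(X')\neq\varnothing$ for every possible transition from X to X′. Since $X\subseteq X'$ implies $C(X)\subseteq C(X')$, this allows steps that add any set of edges or delete any set of edges. It also allows steps that replace the entire subgraph while keeping one root.

The parameter in our bounds is

$$H_s=\sum_{u\in\mathcal C}\frac{R(s,u)}{R(s)},\qquad H=\min_{s\in\mathcal C}H_s.\tag{2}$$

The term u = s equals 1, and every other term is at least 1. By the formula of [7], the term for u is the expected number of times that cluster popping with root s draws the edges into u. We will not need this fact.

## Bounds for a given snapshot

### A moving root

Both bounds come from an auxiliary process that moves a root through the snapshot. It is a variant of the depth-first cluster popping of Guo and He [9], in which no root is fixed and one node is redrawn at a time. The search rule follows Gabow's path-based method [13]. The idea of moving the root comes from the proof of the Markov chain tree theorem in [14].

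Fix an order on A and a *base* $b\in\mathcal C$. For a subgraph X, build a list as follows.

**Algorithm 1: Backward search in X**

1. Set $v_1=b$ and i = 1.
2. Let $j\le i$ be the largest index such that X has no edge from $\{v_1,\dots,v_{j-1}\}$ to $\{v_j,\dots,v_i\}$. The index j = 1 always qualifies. Set $B_i=\{v_j,\dots,v_i\}$.
3. If an unlisted node has an edge of X into $B_i$, let $v_{i+1}$ be the least such node, increase i, and go to step 2.
4. Otherwise stop, and set $\ell=i$.

Define the *successor* by $\theta_X(v_i)=v_{i+1}$ for $i<\ell$, and let $\theta_X(v_\ell)$ be the first node of $B_\ell$.

**Lemma 1.** *In X, every listed node reaches all earlier nodes, and every node of $B_\ell$ reaches all listed nodes. No edge of X enters $B_\ell$ from outside. If X has a root, then $C(X)=B_\ell$, and $\theta_X$ permutes C(X).*

*Proof.* Suppose that each of $v_1,\dots,v_i$ reaches all earlier nodes, and let $v_j$ be the first node of $B_i$. The nodes among $v_1,\dots,v_i$ that $v_j$ reaches form an initial segment $v_1,\dots,v_{l-1}$ with $l>j$. No edge goes from this segment to $\{v_l,\dots,v_i\}$, so maximality of j forces $l=i+1$. Hence $v_j$, and with it every node of $B_i$, reaches $v_1,\dots,v_i$. So does $v_{i+1}$, if it exists. Induction gives the first sentence.

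No edge enters $B_\ell$ from an earlier node by step 2, or from an unlisted node by the stopping rule. Any root therefore lies in $B_\ell$. Every node of $B_\ell$ reaches that root and is thus a root as well. □

In particular, every listed node is a candidate, and $\theta_X(v)$ always reaches v in X.

A state of the *pointer process* is a pair (X, v), where $\mu(X)>0$ and the pointer v is on the list of X. In one step, the edges into v are redrawn independently with their weights, giving X′. The new state is $(X',\theta_{X'}(v))$. Round i of Algorithm 1 reads only edges into $v_1,\dots,v_i$. Therefore v keeps its position in the list, and the step is well defined.

The *record* of a state consists of the nodes listed before the pointer and their incoming edges in X. It determines the pointer. The next record is determined by the current record and the fresh draw. Hence **the law of the pointer's path depends only on the initial record**. When the pointer is at b, the record is empty.

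Let

$$\Omega=\{(X,v):X\in\mathcal S,\ v\in C(X)\},$$

and give (X, v) the mass μ(X). Redrawing the edges into v does not affect whether v is a root, and $\theta_X$ permutes C(X). So the process stays in Ω and preserves this measure.

We use the following standard form of Kac's formula. Let a finite chain have an invariant measure ν, and start it from ν conditioned on a set Y. Let $T\ge1$ be the first return time to Y. Then the state at time T has the initial law. Moreover, the expected number of visits to a set Y′ during [0, T) is at most $\nu(Y')/\nu(Y)$. For reducible chains, apply the usual formula in each recurrent class.

**Lemma 2.** *Start the pointer process at $(X_0,y)$. Let $S\subseteq\mathcal C\setminus\{y\}$ be nonempty and contain every node listed before y.*

*(a) The pointer enters S before returning to y with probability $R(S)/R(S\cup\{y\})$.*

*(b) The expected time to enter S is at most $\sum_{u\in\mathcal C\setminus S}R(S\cup\{u\})/R(S)$.*

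*Proof.* Modify the process so that the pointer is redirected to y whenever it would enter S. We find an invariant measure for the modified process.

Let $\mathcal X$ be the set of subgraphs of positive probability that agree with $X_0$ on the edges into the nodes listed before y. For $X\in\mathcal X$, let $y=v_i,\dots,v_k$ be the longest stretch of the list that starts at y and avoids S. Let I(X) consist of the nodes v of this stretch for which $S\cup\{v\}$ spans X. Suppose that I(X) is nonempty. Then $v_k\in I(X)$ by Lemma 1, and there are two cases.

- If $\theta_X(v_k)\in S$, then S reaches $v_k$. So S spans X, and I(X) is the whole stretch.
- If $\theta_X(v_k)\notin S$, then $k=\ell$ and $B_\ell$ lies within the stretch. No edge enters $B_\ell$, and each of its nodes reaches $v_k$. So S does not span X, and $I(X)=B_\ell$.

In both cases, the redirected successor permutes I(X) cyclically. Also, redrawing the edges into a node $v\in I(X)$ keeps the subgraph in $\mathcal X$ and keeps v in I. Thus the modified process preserves the masses μ(X) on $\{(X,v):X\in\mathcal X,\ v\in I(X)\}$.

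Let Y be the set of these states with pointer y. Let $J\subseteq Y$ consist of those in which S spans X. By the two cases, a step ends in J exactly when it is redirected. Since $\mathcal X$ is defined by edges into nodes of S, the masses of Y and J are

$$\mu(\mathcal X)R(S\cup\{y\})\quad\text{and}\quad\mu(\mathcal X)R(S).$$

Likewise, the states with pointer u have mass at most $\mu(\mathcal X)R(S\cup\{u\})$.

All states of Y have the record of $(X_0,y)$. We may therefore start from any law on Y without changing the law of the pointer's path. Kac's formula for Y gives (a), and Kac's formula for J gives (b). □

For candidates x and y, define

$$\rho(x,y)=\frac{R(x,y)}{R(x)R(y)}\quad(x\neq y),\qquad\rho(x,x)=0.$$

The next lemma shows that ρ behaves like an effective resistance. Part (a) is also an instance of the known log-submodularity of Shearer's polynomials; see [15].

**Lemma 3.**

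*(a) If $s\in S\subseteq\mathcal C$ and $u\in\mathcal C\setminus S$, then $R(S\cup\{u\})/R(S)\le R(s,u)/R(s)$.*

*(b) ρ is a metric on $\mathcal C$.*

*(c) For all candidates x and y, $\mu(x,y\in C(X))\cdot\rho(x,y)\le1$.*

*(d) With base s, the expected time for the pointer to reach s is at most $nH_s$ from every state.*

*Proof.* (a) Start at the base u. An excursion that visits s enters S. Apply Lemma 2(a) to {s} and to S.

(b) Let x, y, z be distinct, and start at the base y. Lemma 2(a) and a union bound give

$$\frac{R(x,z)}{R(x,y,z)}\le\frac{R(x)}{R(x,y)}+\frac{R(z)}{R(y,z)}.$$

By (a), $R(x,y,z)\le R(x,y)R(y,z)/R(y)$. Multiplying these inequalities and dividing by R(x)R(z) gives $\rho(x,z)\le\rho(y,z)+\rho(x,y)$.

(c) Let $x\ne y$. Start at the base x, with the subgraph drawn from μ conditioned on x being a root. By Kac's formula on Ω, the subgraph at the first return to x has the same law. So y is one of its roots with probability $\mu(x,y\in C(X))/R(x)$.

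The record is initially empty, and a node joins it only after holding the pointer. The return to x is made from the last node of the list. Hence every node of that list, including every root, was visited during the excursion. By Lemma 2(a), y is visited with probability $R(y)/R(x,y)$. This proves (c).

(d) Suppose the pointer is at position $i\ge2$, and let $S=\{v_1,\dots,v_{i-1}\}$. These nodes keep their positions until the pointer enters S. By Lemma 2(b) and part (a), this takes at most $H_s$ steps in expectation. The pointer is then at a smaller position. After fewer than n such phases it is at s. □

### Lower bound

**Theorem 1.** *Let s and u be distinct candidates. Start any root-sharing chain from π conditioned on u being a root. Then, after K iterations,*

$$\Pr(\mathrm{count}(s)>0)\le K\binom n2\frac{R(s)}{R(s,u)}.\tag{3}$$

*In particular, suppose there are at least two candidates, and let s be a most likely source. Then there is an initial subgraph from which, for $K\le H/n^3$, we have count(s) = 0 with probability at least 1/2.*

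*Proof.* Choose t uniformly from $(0,\rho(s,u))$, and let $U=\{v\in\mathcal C:\rho(s,v)>t\}$. Then $u\in U$ and $s\notin U$. Call X *split* if it has a root in U and a root outside U.

By Lemma 3(b), the set U separates x from y with probability at most $\rho(x,y)/\rho(s,u)$. Summing over pairs and using Lemma 3(c), we can fix t so that

$$\mu(\text{split})\le\binom n2\Big/\rho(s,u).$$

The law of $X_0$ is at most $\mu/R(u)$ at every point of $\mathcal S$. Since π is stationary, the same holds for every $X_k$. So the probability that one of the K states is split is at most $K\mu(\text{split})/R(u)$, which is at most the right side of (3).

Suppose that no state is split. Then $C(X_0)\subseteq U$. Since consecutive states share a root, $C(X_k)\subseteq U$ for all k. Hence count(s) = 0, which proves (3).

For the last claim, choose $u\ne s$ with $R(s,u)/R(s)\ge H_s/n\ge H/n$. Apply (3) with $K=\lfloor H/n^3\rfloor$ and average over $X_0$. □

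The bound can be exponential even after a perfect burn-in. Let the snapshot consist of two paths of lengths l + 1 and l joined at a center, with far ends s and u. Edges toward the center have weight 1, and their reversals have weight 1/2. Then s is the unique most likely source, $R(u)=R(s)/2$, and $R(s,u)/R(s)=2^l$. Every subgraph in $\mathcal S$ has s or u as a root, so $\pi(u\in C(X))\ge1/3$. A root-sharing chain started from π therefore misses s for $2^l/l^3$ iterations with probability at least $1/3-o(1)$.

### Matching upper bound

Theorem 1 describes the only obstacle to the Metropolis chain, up to polynomial factors.

**Theorem 2.** *For every $X_0\in\mathcal S$ and $0<\varepsilon\le1$, the Metropolis chain started at $X_0$ satisfies*

$$\Pr\big(\|\hat p-p\|_{TV}\ge\varepsilon\big)\le\frac{2^{n+1}}{\sqrt{\mu(X_0)}}\exp\Big(-\frac{\varepsilon^2K}{48\,mnH}\Big).$$

The proof is given in Appendix 1.

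**Corollary 1.** *Suppose there are at least two candidates. For a chain on $\mathcal S$, let $K^*$ be the least K such that, from every initial subgraph, $\|\hat p-p\|_{TV}<1/n$ with probability at least 3/4. Every root-sharing chain has $K^*>H/n^3$. The Metropolis chain has*

$$K^*=O\big(H\,mn^3\,(n+\ln(1/\mu_{\min}))\big),\qquad\mu_{\min}=\min_{X\in\mathcal S}\mu(X).$$

*Proof.* A most likely source has posterior at least 1/n, so a zero count for it gives an error of at least 1/n. Apply Theorems 1 and 2. □

Theorem 2 cannot be derived from a mixing time bound. To see this, attach the example of [11] to any snapshot. From one of its nodes, run two internally disjoint directed paths of l edges to a new node t, with weights 1/2. Add edges of weight 1 from t to all their inner nodes. The new nodes are not candidates, and all R(S) with $S\subseteq\mathcal C$ change by the same factor. So H and p are unchanged, and the number of iterations required by Theorem 2 grows polynomially in l. However, the chain can switch between the two paths only through states in which both are complete. These have stationary probability at most $2^{-l}$, so the mixing time is $\Omega(2^l)$.

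## Bounds for generated cascades

We now choose the source uniformly from V, run the cascade to termination, and give the snapshot to the algorithm. The success probability of an estimator is the probability that it returns the true source. Maximum likelihood has the largest success probability.

**Theorem 3.** *On every network, $\mathbb E[H]\le N$. Let $0<\varepsilon<1$ and $\Lambda=\sum_{e\in E_1}\ln(1/w_e)$. If the ZWX algorithm is run with*

$$K\ge48\,\varepsilon^{-3}\,N\,mn\,\big(n+1+\Lambda+\ln(1/\varepsilon)\big),$$

*then its success probability is within 4ε of that of maximum likelihood.*

*Proof.* Fix the true source s. By (1), the term for u in $H_s$ equals $\Pr(A\mid\{s,u\})/\Pr(A\mid\{s\})$. Hence

$$\mathbb E[H]\le\mathbb E[H_s]\le\sum_{u\in V}\sum_A\Pr(A\mid\{s,u\})=N.$$

So $H\le N/\varepsilon$ with probability at least 1 − ε. Since $\mu(E_1)=e^{-\Lambda}$, Theorem 2 then gives $\|\hat p-p\|_{TV}<\varepsilon$ with overall probability at least 1 − 2ε. On that event, the output has posterior at least $\max_vp(v)-2\varepsilon$. The success probability is the expected posterior of the output, so the total loss is at most 4ε. □

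Apart from N and ε, this bound involves only the snapshot. The next theorem shows that the factor N is necessary.

**Theorem 4.** *Fix an integer $L\ge2$. There are networks with $N\to\infty$ nodes, each a tree with edges in both directions, in which every node has at most $N^{1/L}$ neighbors and every weight is at least $N^{-1/L}$. They have the following properties for all $K\le N/(\ln N)^{3L+2}$.*

1. *With probability 1 − o(1), the snapshot has $O((\ln N)^L)$ nodes and the true source is the unique most likely source.*
2. *The ZWX algorithm has success probability o(1).*
3. *Every root-sharing chain has success probability o(1) when it is started by choosing a candidate u uniformly and drawing $X_0$ from π conditioned on u being a root.*

The proof is given in Appendix 2. On the snapshots in property 1, the quantities m, n and Λ are polylogarithmic in N. So for fixed ε, Theorems 3 and 4 agree up to a polylogarithmic factor.

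## Conclusion

We studied the number of iterations needed by the source inference method of Zhai, Wu and Xu on terminated cascades. On a given snapshot and from the worst initial state, this number is H up to polynomial factors, and no root-sharing chain improves on it by more than such a factor. On generated cascades, a number linear in the network size is sufficient, up to factors depending on the snapshot and the accuracy. A nearly linear number can be necessary even when the snapshot is tiny. The polynomial factors in the snapshot size are not claimed to be optimal, and the upper bounds do not cover snapshots taken before termination.

## Appendix 1

### Proof of Theorem 2

We first prove a functional inequality for sums over roots, and then turn it into a deviation bound. The second step is a discrete-time form of the Feynman–Kac argument used for transportation-information inequalities [16].

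Let M be the transition matrix of the Metropolis chain. It is self-adjoint for the inner product $\langle\phi,\chi\rangle=\sum_{X\in\mathcal S}\mu(X)\phi(X)\chi(X)$. Its Dirichlet form is

$$\mathcal E(\phi)=\langle\phi,\phi-M\phi\rangle=\frac1m\sum_{\{X,X'\}}\min\{\mu(X),\mu(X')\}\,(\phi(X)-\phi(X'))^2,$$

where the sum is over pairs in $\mathcal S$ that differ in one edge. Put D = nH.

**Lemma 4.** *Let $f:A\to[-1,1]$ satisfy $\sum_vp(v)f(v)=0$, and let $0<\eta\le1$. Define $\Gamma(X)=\sum_{v\in C(X)}(f(v)-\eta)$. Then for every $\phi:\mathcal S\to\mathbb R$,*

$$\langle\phi,\Gamma\phi\rangle\le\frac{12mD}{\eta}\,\mathcal E(\phi).$$

*Proof.* Run the pointer process on Ω with a base s for which $H_s=H$. For a function on Ω, let square brackets denote its sum against the masses μ(X). Regard f and φ as functions on Ω, depending only on v and only on X respectively. Then

$$[f]=0,\qquad\langle\phi,\Gamma\phi\rangle=[\phi^2(f-\eta)].$$

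Let Q be the operator that averages over a redraw of the edges into the pointer. It is a conditional expectation on Ω.

*Step 1: comparison with single-edge moves.* Put $\xi=\phi-Q\phi$. The variance of a function of independent variables is at most the sum of its expected variances in the individual variables. Apply this to the edges into the pointer. A pair {X, X′} differing in the edge e contributes

$$(\mu(X)+\mu(X'))\,w_e(1-w_e)\,(\phi(X)-\phi(X'))^2.$$

The coefficient of the square is at most $\min\{\mu(X),\mu(X')\}$. Each pair contributes at most once, because the pointer must be the head of e. Hence

$$[\xi^2]\le m\,\mathcal E(\phi).\tag{4}$$

*Step 2: a Poisson equation.* Let h(X, v) be the expected sum of f along the pointer's path from (X, v), up to but excluding its first visit to s. Thus h = 0 when v = s. By Lemma 3(d), $|h|\le D$. Put

$$g(X,v)=h(X,\theta_X(v)),\qquad\bar g=Qg,\qquad\delta=g-\bar g.$$

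Then $\bar g$ is the expected value of h after one step, so $h=f+\bar g$ whenever $v\ne s$.

When v = s, the value $f+\bar g$ is the expected sum of f over an excursion from s. The record is empty there, so this value is a constant γ independent of X. Therefore

$$h=f+\bar g-\gamma\mathbf 1_{v=s}.$$

Since $[h]=[g]=[\bar g]$ and $[f]=0$, we get $\gamma R(s)=0$. So $h=f+\bar g$ everywhere.

*Step 3: two identities.* The function φ does not depend on the pointer, and $\theta_X$ permutes C(X). Thus $[\phi^2h]=[\phi^2g]$ and $[\phi^2h^2]=[\phi^2g^2]$. Subtracting $[\phi^2\bar g]$ and $[\phi^2\bar g^2]$ respectively gives

$$[\phi^2f]=[\phi^2\delta],\tag{5}$$

$$[\phi^2(\delta^2+2\delta\bar g)]=[\phi^2f(h+\bar g)]\le2D[\phi^2].\tag{6}$$

*Step 4: conclusion.* Set $\lambda=\eta/(2D)$ and $z=\lambda\delta(1-2\lambda\bar g)$. By (5) and (6),

$$\lambda[\phi^2(f-\eta)]=\lambda[\phi^2\delta]-2D\lambda^2[\phi^2]\le[\phi^2z]-\lambda^2[\phi^2\delta^2].\tag{7}$$

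Since $|\bar g|\le D$ and $|\delta|\le2D$, we have $|z|\le2\lambda|\delta|\le2$. Also Qz = 0, so $[(Q\phi)^2z]=0$. Using $\phi^2-(Q\phi)^2=2\phi\xi-\xi^2$, we obtain

$$[\phi^2z]=[(2\phi\xi-\xi^2)z]\le4\lambda[\,|\phi\delta\xi|\,]+2[\xi^2]\le\lambda^2[\phi^2\delta^2]+6[\xi^2].$$

Together with (7) and (4), this gives $\lambda[\phi^2(f-\eta)]\le6m\,\mathcal E(\phi)$, as required. □

*Proof of Theorem 2.* Fix $S\subseteq A$. Apply Lemma 4 with $f=\mathbf 1_S-p(S)$ and $\eta=\varepsilon/2$, and put $\alpha=\eta/(12mD)$. The lemma says that

$$\langle\phi,M\phi\rangle\le\langle\phi,(1-\alpha\Gamma)\phi\rangle\quad\text{for all }\phi.\tag{8}$$

Since $|\Gamma|\le2n$ and $D\ge n$, we have $\alpha|\Gamma|\le1/6$. Let $\omega=(1-\alpha\Gamma)^{-1/2}$, so that $e^{\alpha\Gamma}\le\omega^2\le2$.

Define the self-adjoint operator T by $T\chi=\omega\,M(\omega\chi)$. Taking $\phi=\omega\chi$ in (8) gives $\langle\chi,T\chi\rangle\le\langle\chi,\chi\rangle$. The entries of T are nonnegative, so $|\langle\chi,T\chi\rangle|\le\langle|\chi|,T|\chi|\rangle$. Hence $\|T\|\le1$.

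Every function χ satisfies $|\chi(X_0)|\le\|\chi\|/\sqrt{\mu(X_0)}$. Since $\|\omega\|\le\sqrt2$, it follows that

$$\mathbb E\exp\Big(\alpha\sum_{k<K}\Gamma(X_k)\Big)\le\mathbb E\prod_{k<K}\omega(X_k)^2=\omega(X_0)\,(T^{K-1}\omega)(X_0)\le\frac2{\sqrt{\mu(X_0)}}.$$

Every state has a root, so the total count is at least K. If $\hat p(S)-p(S)\ge\varepsilon$, then

$$\sum_{k<K}\Gamma(X_k)=\big(\hat p(S)-p(S)-\eta\big)\sum_v\mathrm{count}(v)\ge\eta K.$$

By Markov's inequality, this has probability at most $2\mu(X_0)^{-1/2}e^{-\alpha\eta K}$. Here $\alpha\eta=\varepsilon^2/(48mnH)$. A union bound over the $2^n$ sets S completes the proof. □

## Appendix 2

### Proof of Theorem 4

*The network.* Let $d\to\infty$ through the integers, and put $r=\lceil\ln d\rceil$ and q = r/d. Implied constants may depend on L.

Take a tree whose top node has depth 0. Each node of depth less than L has d children. Each node of depth L has r children, which are leaves. Upward edges have weight 1, and downward edges have weight q. Then

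$$N=(1+o(1))\,rd^L,\qquad\ln N=\Theta(r),\qquad q^{-L}=\Theta(N/r^{L+1}).\tag{9}$$

The bounds on degrees and weights hold for large d. A *branch* is the subtree of a node of depth 1, together with the edges joining that node to the top.

*The snapshot.* With probability 1 − O(1/r), the source s is a leaf. It activates all its ancestors, and the other active nodes are reached by downward edges. Reveal them level by level.

The number of active children of an active node of depth less than L is Bin(d, q). For an ancestor of s, it is instead 1 + Bin(d − 1, q). By the Chernoff bound, it lies in [r/2, 2r] except with probability $e^{-\Omega(r)}$. Until this first fails, only $O(r^{L-1})$ nodes are examined. So with probability 1 − o(1) it never fails. In that case, a leaf other than s is active with probability at most $(2r)^Lrq=o(1)$.

We may therefore fix a snapshot with the following properties.

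- It has $n=\Theta(r^L)$ nodes, and s is its only node of depth L + 1.
- Only $O(r^{L-1})$ of its nodes lie in the branch of s or have depth less than L.
- In every other branch, each maximal downward path from the top has exactly L edges.

*Property 1.* A subgraph of positive probability contains every upward edge. It is thus determined by its set F of missing downward edges. A node v is a root exactly when F lies on the path from the top to v. Hence

$$R(v)=q^{\,n-1-\mathrm{depth}(v)}.$$

All n nodes are candidates, and s is the unique most likely source.

*Property 3.* With probability 1 − O(1/r), a uniform candidate u has depth L and lies outside the branch of s. The pair {s, u} spans X exactly when F lies in the union of their two paths from the top. So $R(s,u)/R(s)=q^{-L}$. By (3) and (9),

$$\Pr(\mathrm{count}(s)>0)\le Kn^2q^L=O(Kr^{3L+1}/N)=o(1).$$

A node with count zero is never returned.

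*Property 2.* The chain starts from $F=\varnothing$. For large d we have $q\le1/2$. The deletion of a downward edge is then accepted whenever a root remains, and its restoration is accepted with probability $a=q/(1-q)$.

The first deleted edge is uniform among the n − 1 downward edges. With probability 1 − O(1/r), it lies outside the branch of s. Condition on this event. The set F always lies on one downward path from the top and changes by at most one edge per step. So it stays in the same branch until it becomes empty, and s is not a root during that time.

Suppose $|F|=k\ge1$. Then F lies on a downward path with L edges, and any of the other L − k edges of that path may be deleted. So k increases with probability at least (L − k)/m, decreases with probability ka/m, and never exceeds L.

Put $\beta=La$, which is o(1). For $1\le k<L$, the expected change of $\beta^{|F|}$ in one step is at most

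$$\beta^k\Big(\frac1m(\beta-1)+\frac\beta m\Big(\frac1\beta-1\Big)\Big)=0.$$

For k = L, it is at most $(\beta/m)\beta^{L-1}=\beta^L/m$. The quantity $\beta^{|F|}$ starts at β and equals 1 when F is empty. Stop the chain when F becomes empty and apply Markov's inequality. The probability that this happens within $q^{-L}$ further steps is at most

$$\beta+\frac{q^{-L}\beta^L}{m}\le\beta+\frac{(2L)^L}{m}=o(1).$$

By (9), $K\le q^{-L}$ for large d. So with probability 1 − o(1), the source is counted only before the first deletion, when every node is counted. If a later state is among the K samples, another node has a strictly larger count. If not, all n nodes tie, and s is returned with probability 1/n. In either case the success probability is o(1). □
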